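# The Exact Gain of Power-Divergence Generalization Bounds over Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change of measure inequalities bound the generalization error by a power divergence or by maximal leakage, and the first can be much smaller than the second. We determine how much smaller. Consider an $n$-sample algorithm on finite alphabets, with information measured in the worst case over i.i.d. sources. After an $\epsilon$-perturbation in total variation, its maximal leakage is at most $\Gamma_{n,\beta}$ times its order-$\beta$ Rényi information, plus a term depending only on $(n,\beta,\epsilon)$. We find the optimal coefficient for every $n$ and every $\beta>1$, and attain it with an explicit voting rule. It is finite exactly when $\beta>2-1/n$, equals $2^n-1$ for the $\chi^2$-divergence, and has order $n^{\log\beta/\log(\beta-1)-1}$ for $\beta>2$.

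We apply this to binary concept classes on finite domains with bounded Littlestone dimension and representation dimension $R\ge2$. At fixed accuracy, the least sample size at which the bound is non-vacuous for some accurate learner, on all sources, is $\Theta(R)$ for maximal leakage, $\Theta(R^{\log(\beta-1)/\log\beta})$ for order $\beta>2$, and $\Theta(\log R)$ for $\chi^2$.

## I. Introduction

A learning algorithm maps an i.i.d. sample $S$ to a hypothesis $W$. To bound the probability of an overfitting event $E$, one compares $P=P_{SW}$ with $Q=P_SP_W$, under which $E$ is rare. Liu, Fan and Gündüz [1] do this by applying the data processing inequality (DPI) to the indicator of $E$. For the power divergence of order $\beta>1$, written through the Rényi divergence $D_\beta$, they obtain

$$p^\beta q^{1-\beta}+(1-p)^\beta(1-q)^{1-\beta}\le e^{(\beta-1)D_\beta(P\Vert Q)},\qquad p=P(E),\quad q=Q(E).\tag{1}$$

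They also recover the bound of Esposito, Gastpar and Issa [2] for $\sigma$-sub-Gaussian losses,

$$\mathbf P(|\mathrm{gen}(S,W)|\ge\eta)\le 2\exp\big(\mathcal L(S\to W)-n\eta^2/(2\sigma^2)\big),\tag{2}$$

where $\mathrm{gen}$ is population loss minus empirical loss and $\mathcal L$ is maximal leakage.

It is known that $D_2(P\Vert Q)\le\mathcal L(S\to W)$ [3], and both [1] and [2] give examples where the inequality is strict. These examples do not show how large the advantage can be, or how it depends on $\beta$. Which bound is preferable in which setting is left open in [1].

In this work, we determine the largest possible advantage when the bounds must hold for all sources. We prove a reverse inequality with the optimal coefficient, and then find how many samples each bound needs to certify learning. Earlier work is reviewed in Appendix A.

## II. Our Contribution

Our converse technique is to apply (1) to mixtures of sources at many mixing weights and chain the results. Its simplest form uses two sources. Write $\beta'=\beta/(\beta-1)$, and for $\beta>2$ let

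$$\vartheta=\frac{\log\beta}{\log(\beta-1)}-1,\qquad\text{so that }(\beta-1)^\vartheta=\beta'.$$

Let $A\mu$ be the output law of an $n$-sample algorithm $A$ when $S\sim\mu^n$.

**Proposition 1.** *Let $\beta>2$. Suppose $D_\beta(P_{SW}\Vert P_SP_W)\le K$ for every mixture of two sources $\mu,\nu$. If $A\mu(F)\ge a>0$, then*

$$\log\frac1{A\nu(F)}\le4(2n)^\vartheta\Big((\beta-1)K+\beta n\log2+\log\frac1a\Big).$$

*Proof.* For $T\subseteq[n]$, let $a_T$ be the probability of $W\in F$ when the examples indexed by $T$ come from $\mu$ and the rest from $\nu$. Put $g(t)=\max_T t^{|T|}a_T$ and $\Lambda=2^{\beta n}e^{(\beta-1)K}$.

Take the source $t\mu+(1-t)\nu$ with $t\le1/2$, so that $P_W(F)\le2^ng(t)$. By the DPI, (1) also applies to $W$ and the hidden set of indices drawn from $\mu$. This set equals $T$ with probability at least $2^{-n}t^{|T|}$. The event that it equals $T$ and $W\in F$ therefore gives

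$$t^{|T|}a_T^\beta\le\Lambda g(t)^{\beta-1}.$$

Maximizing over $T$ shows that $H(t)=\log(\Lambda/g(t))$ satisfies $H(t)\le\beta'H(t^{1/\beta})$.

Let $\kappa=\log(\Lambda/a)$ and $t_j=e^{-\kappa\beta^j/n}\le1/2$. Since $g(t_0)\ge t_0^na$, we have $H(t_0)\le2\kappa$, and hence $H(t_j)\le2\kappa\beta'^j$.

Choose the least $j$ with $(\beta-1)^j\ge2n$. Then $H(t_j)\le\log(1/t_j)$, so $g(t_j)>t_j$. Only $T=\emptyset$ can attain this value. Thus $A\nu(F)=g(t_j)\ge e^{-2\kappa\beta'^j}$, and $\beta'^j\le2(2n)^\vartheta$. ∎

The exponent $\vartheta$ turns out to be optimal. Our contributions are as follows.

**Reverse inequalities.** Mixing many sources gives the exact coefficient relating order-$\beta$ information to smoothed maximal leakage (Theorem 2). We also find the coefficient for Sibson's $\alpha$-mutual information (Theorem 4).

**Applications.**

- *Sample size.* For every class on a finite domain, we determine the sample size that (1) and (2) need, up to factors depending on its Littlestone dimension, the accuracy and $\beta$ (Theorem 5).
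- *An example.* Planes in $\mathbb F_q^3$ separate any two orders $\beta\ge2$, even if the bounds are required only on realizable sources (Corollary 6).

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $1/\infty=0$. All alphabets are finite, and no constant depends on their sizes. A *source* is a distribution on the example space $\mathcal Z$. The output law of $A$ on the dataset $s$ is $A_s$.

## III. Information Measures

**Definition 1.** For $\beta>1$, the worst-case order-$\beta$ information of $A$ is

$$K_\beta(A)=\sup_\mu D_\beta(P_{SW}\Vert P_SP_W)=\sup_\mu\frac1{\beta-1}\log\sum_w\frac{\mathbf E[A_S(w)^\beta]}{\mathbf E[A_S(w)]^{\beta-1}},$$

where $S\sim\mu^n$ and $0/0=0$. In particular, $D_2=\log(1+\chi^2)$.

**Definition 2.** For $\alpha>1$, the worst-case Sibson information [5] and maximal leakage [4] are

$$I_\alpha(A)=\sup_\mu\frac\alpha{\alpha-1}\log\sum_w\mathbf E[A_S(w)^\alpha]^{1/\alpha},\qquad\mathcal L(A)=\log\sum_w\max_sA_s(w).$$

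The *smoothed leakage* $\mathcal L^\epsilon(A)$ is the minimum of $\mathcal L(A')$ over all $A'$ with $\mathrm{TV}(A_s,A'_s)\le\epsilon$ for every $s$.

Inequality (2) holds for $A$ with $\mathcal L^\epsilon(A)$ in the exponent and $\epsilon$ added to its right side.

## IV. Reverse Inequalities

Let $\beta>2-1/n$ and $x_k=(k-1)/(\beta-1)$, so that $0\le x_k<k$ for $k\in[n]$. The *profile* $u$ is the continuous function on $[0,n]$, linear between consecutive integers, that satisfies

$$u(0)=1,\qquad\beta u(k)=(\beta-1)u(x_k)\quad(k\in[n]).\tag{3}$$

It is unique, positive, decreasing and convex (Appendix B). Define

$$\Gamma_{n,\beta}=(\beta-1)\Big(\frac1{u(n)}-1\Big),$$

and set $\Gamma_{n,\beta}=\infty$ for $1<\beta\le2-1/n$.

**Theorem 2.** *Fix $n\ge1$, $\beta>1$ and $\epsilon\in(0,1)$.*

*(a) If $\beta>2-1/n$, every $n$-sample algorithm satisfies*

$$\mathcal L^\epsilon(A)\le\Gamma_{n,\beta}K_\beta(A)+\frac{2\beta n\log(6n+6)+\log(1/\epsilon)}{u(n)}.$$

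*(b) For every $N$, there is an $n$-sample algorithm with examples and outputs in $[N]$ such that*

$$\mathcal L^\epsilon(A)\ge\log N-C,\qquad K_\beta(A)\le\frac{\log N}{\Gamma_{n,\beta}}+C,$$

*where $C$ depends only on $(n,\beta,\epsilon)$.*

Hence no smaller coefficient is possible in (a), whatever additive function of $(n,\beta,\epsilon)$ is allowed. The proofs are in Appendices C and D, and Table I lists the values.

Part (a) follows from a statement that also applies to learning. An *$(a,\rho)$-test family* for $A$, with $a,\rho\in(0,1]$, is a finitely supported random pair $(\mu,F)$ of a source and a set of outputs such that

$$\mathbf E[A\mu(F)]\ge a,\qquad\mathbf P(w\in F)\le\rho\quad\text{for every }w.$$

Thus $A$ often hits a target that no fixed output is likely to hit.

**Lemma 3.** *Let $\beta>2-1/n$. Suppose $A$ has an $(a,\rho)$-test family, and $D_\beta(P_{SW}\Vert P_SP_W)\le K$ for all mixtures of the family's sources. Then*

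$$\log\frac1\rho\le\Gamma_{n,\beta}K+\frac{\beta n\log(6n+6)+\log(1/a)}{u(n)}.$$

Sibson's information has a simpler answer, proved in Appendix E.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. For $\alpha>n$, every $n$-sample algorithm satisfies*

$$\mathcal L^\epsilon(A)\le\frac{\alpha-1}{\alpha-n}I_\alpha(A)+O_{n,\alpha,\epsilon}(1),$$

*and the coefficient is optimal. For $1<\alpha\le n$, no finite coefficient works.*

**Table I.** Optimal coefficient in the reverse inequality.

| Measure | Range | Coefficient |
|---|---|---|
| Power-$\beta$ | $1<\beta\le2-1/n$ | $\infty$ |
| Power-$\beta$ | $2-1/n<\beta\le2$ | $(\beta-1)\Big(\prod_{k=1}^n\frac{2-k(2-\beta)}{1-k(2-\beta)}-1\Big)$ |
| $\chi^2$ | all $n$ | $2^n-1$ |
| Power-$\beta$ | integer $\beta\ge3$, $n=\sum_{l=0}^{m-1}(\beta-1)^l$ | $(\beta-1)(\beta'^m-1)$ |
| Power-$\beta$ | $\beta>2$ | $\Theta_\beta(n^\vartheta)$, exactly computable from (3) |
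| Sibson-$\alpha$ | $\alpha>n$ | $(\alpha-1)/(\alpha-n)$ |

### A. Discussions

The extremal rule gives a symbol seen $k$ times a weight whose logarithm is affine in $u(k)$. Rare symbols are output just often enough to mask more frequent ones. For $n=2$ and $\beta=2$, the weights for $k=0,1,2$ are of order $N^{-1}$, $N^{-1/3}$ and $1$. The leakage is then $\log N+O(1)$, while $K_2=\frac13\log N+O(1)$.

Smoothing cannot be dropped. A variant of this rule has bounded $K_\beta$ and unbounded $\mathcal L$ (Appendix D).

At fixed confidence, the error widths given by (1) and (2) scale as the square root of the information. So for fixed $n$ and growing $K_\beta$, inequality (1) can narrow the smoothed-leakage width by at most a factor $\sqrt{\Gamma_{n,\beta}}+o(1)$, and this factor is attained. For bounded losses, the relevant regime is instead $K_\beta=O(n)$, which we treat next.

## V. Generalization Error Bounds

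### A. Sample Size Needed for a Non-Vacuous Bound

Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class on a finite domain. Let $L_\mu(w)$ be the $0$–$1$ risk of $w\in\{0,1\}^{\mathcal X}$, and call $\mu$ *realizable* if some $h\in\mathcal C$ has $L_\mu(h)=0$. Write $d$ for the Littlestone dimension of $\mathcal C$, its optimal online mistake bound [7]. Define

$$R=-\log\max_\pi\ \min_{\mu\text{ realizable}}\pi\{w:L_\mu(w)\le1/4\},$$

where $\pi$ ranges over distributions on $\{0,1\}^{\mathcal X}$. Up to an additive constant, $R$ is the representation dimension of [6].

Fix $\eta\in(0,1/4]$. A learner, possibly improper, is *$\eta$-accurate* if $\mathbf P(L_\mu(W)>\eta)\le\eta$ for every realizable $\mu$.

Hoeffding's inequality gives $Q(|\mathrm{gen}|\ge\eta)\le\zeta:=2e^{-2n\eta^2}$. Inequality (1) then guarantees $\mathbf P(|\mathrm{gen}|\ge\eta)\le\eta$ for all sources when

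$$\zeta\le\eta\quad\text{and}\quad K_\beta(A)\le D_\beta\big(\mathrm{Ber}(\eta)\Vert\mathrm{Ber}(\zeta)\big).\tag{4}$$

Let $n_\beta$ be the least $n$ at which some $\eta$-accurate learner satisfies (4). Define $n_{\mathrm{ML}}$ in the same way from (2), with the condition $\mathcal L(A)\le\log(\eta/\zeta)$.

**Theorem 5.** *For every such class, with $\bar R=R+2$,*

$$n_{\mathrm{ML}}=\Theta(\bar R),\qquad n_\beta=\begin{cases}\Theta\big(\bar R^{\log(\beta-1)/\log\beta}\big),&\beta>2,\\ \Theta(\log\bar R),&\beta=2,\\ \Theta(1),&1<\beta<2.\end{cases}$$

*The lower-bound constants depend only on $\beta$, and the upper-bound constants only on $(d,\eta,\beta)$.*

The proof is in Appendix F. For example, the order-3 bound needs $\Theta(\bar R^{\log2/\log3})$ samples. Some dependence on $d$ is necessary: the class $\{0,1\}^{[d]}$ has $R=O(d)$, yet learning it takes $\Omega(d)$ samples.

### B. An Example with Realizable Sources

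Condition (4) concerns all sources. The separations do not depend on this choice.

**Corollary 6.** *Let $\mathcal C$ be the indicators of affine planes in $\mathbb F_q^3$, and fix $\eta\le1/40$. As $q\to\infty$,*

$$n_2=\Theta(\log\log q),\qquad n_\beta=\Theta\big((\log q)^{\log(\beta-1)/\log\beta}\big)\ \ (\beta>2),\qquad n_{\mathrm{ML}}=\Theta(\log q).$$

*The same orders hold if the information conditions are imposed only on realizable sources.*

The proof is in Appendix G. No choice of learner lets the corresponding bounds of [1] beat these rates.

## VI. Concluding Remarks and Limitations

For worst-case i.i.d. sources, the advantage of a power divergence over smoothed maximal leakage is governed by the recursion (3). The same recursion fixes the order of the sample size that each bound needs.

The coefficient in Theorem 2 is exact, but we do not claim that the additive term is optimal. The results compare worst cases and do not rank the bounds on one given source. The dependence on $d$ in Theorem 5 is not optimized, and the learners need not be efficient. For general classes, the lower bounds on $n_2$ and $n_{\mathrm{ML}}$ use non-realizable sources. We do not treat the supersample bounds of [1].

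## Appendix A. More on Related Work

**Change of measure inequalities.** The works [1], [2], [8], [9] bound event probabilities by divergences. The closest comparison between the measures themselves is $D_2\le\mathcal L$ [3]. We know of no earlier reverse inequality of the form in Theorem 2.

**Information needed for learning.** Thresholds cannot be learned with bounded mutual information [10], [11]. Classes of finite Littlestone dimension can be [12], and the case $\beta<2$ of Theorem 5 extends the voting idea used there. Moran, Schefler and Shafer [13] show that Rényi stability relative to a *source-independent* prior is equivalent to pure private learnability. In (1), the reference $P_W$ changes with the source, and our converses must recover a fixed prior from it.

**Borrowed ideas.** Iterating a Hölder-type inequality is familiar from group privacy [14], and doubly exponential tails are used for private histograms in [15]. Lemma 8 adapts the tournament of [16], with an added requirement related to irreducibility in [17]. The minimax step in Lemma 9, and the use of incidence geometry over finite fields, follow [18].

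## Appendix B. The Profile

Write $\Delta_k=u(k-1)-u(k)$.

**The case $2-1/n<\beta\le2$.** Put $b=2-\beta$. Here $x_k\in[k-1,k)$, and linear interpolation turns (3) into

$$(2-kb)u(k)=(1-kb)u(k-1).$$

This gives uniqueness, positivity and the product in Table I. Also $\Delta_k=u(k-1)/(2-kb)>0$ and $\Delta_{k+1}/\Delta_k=(1-kb)/(2-(k+1)b)<1$, so $u$ is decreasing and convex.

**The case $\beta>2$.** Here $x_k\le k-1$, so (3) is an explicit recursion with positive values. We have $\Delta_1=1/\beta$ and $\Delta_2=1/\beta^2$. In general, $\beta\Delta_{k+1}$ is the average of $-u'$ over $[x_k,x_{k+1}]\subseteq[0,k]$. By induction, the $\Delta_k$ are positive and nonincreasing.

For integer $\beta$, the numbers $n_m=\sum_{l<m}(\beta-1)^l$ satisfy $x_{n_m}=n_{m-1}$. Hence $u(n_m)=\beta'^{-m}$.

For all $\beta>2$,

$$\big(1+(1-2/\beta)n\big)^\vartheta\le\frac1{u(n)}\le\big(1+(\beta-2)n\big)^\vartheta.\tag{5}$$

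For the right inequality, note that the convex function $(1+(\beta-2)x)^{-\vartheta}$ satisfies (3) exactly and lies below its linear interpolation. Induction shows that it lies below $u$.

For the left inequality, put $c=1-2/\beta$. Since $1+c\lfloor x_k\rfloor\ge(1+ck)/(\beta-1)$ and $u(k)\le u(\lfloor x_k\rfloor)/\beta'$, induction gives $u(k)\le(1+ck)^{-\vartheta}$.

## Appendix C. Proofs of Lemma 3 and Theorem 2(a)

### A. Proof of Lemma 3

**Step 1: collision patterns.** Let $\Pi$ be a partition of $\{0,\dots,n\}$, and put $r(\Pi)=n+1-|\Pi|$. Give each block an independent copy of $(\mu,F)$, and draw example $j\ge1$ from the source of its block. Let $a_\Pi$ be the probability that $W$ lies in the set $F$ of the block containing $0$.

If $\{0\}\in\Pi$, that set is independent of $W$, so $a_\Pi\le\rho$. If $\Pi$ has one block, then $a_\Pi\ge a$. Define

$$\ell_0=\log(1/\rho),\qquad\ell_k=-\log\max\{a_\Pi:r(\Pi)=k,\ \{0\}\notin\Pi\}\quad(k\in[n]).$$

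These values lie in $[0,\infty]$, and $\ell_n\le\log(1/a)$.

**Step 2: one inequality for each scale.** Fix $y\ge0$ and $M=\lceil(n+1)e^y\rceil\le(2n+2)e^y$. Draw $M$ independent copies $(\mu_i,F_i)$. Generate $S$ from their uniform mixture, using independent uniform labels $I_1,\dots,I_n\in[M]$.

For any fixed $i\in[M]$, the equality pattern of $(i,I_1,\dots,I_n)$ is $\Pi$ with probability

$$p_M(\Pi)=M^{-r(\Pi)}\prod_{j<|\Pi|}(1-j/M)\in\big[e^{-n}M^{-r(\Pi)},\,M^{-r(\Pi)}\big].$$

The lower bound uses $n!/(n+1)^n\ge e^{-n}$. There are at most $(n+1)!$ partitions, so the probability that $W\in F_i$, averaged over the copies, satisfies

$$g:=\sum_\Pi p_M(\Pi)a_\Pi\le(n+1)!\,e^{-\phi(y)},\qquad\phi(y):=\min_{0\le j\le n}(\ell_j+jy).$$

Fix $\Pi$ with $\{0\}\notin\Pi$. Let $E$ be the event that, for some $i$, the pattern of $(i,I_1,\dots,I_n)$ is $\Pi$ and $W\in F_i$. At most one $i$ can have this pattern.

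Condition on the copies. Let $p$ be the probability of $E$ under the joint law of the labels and $W$, and $q$ its probability under the product of their marginals. The DPI and (1) give $p\le e^{K/\beta'}q^{1/\beta'}$. Averaging over the copies gives

$$\mathbf Ep=Mp_M(\Pi)a_\Pi,\qquad\mathbf Eq=Mp_M(\Pi)g.$$

Jensen's inequality now yields

$$Mp_M(\Pi)a_\Pi^\beta\le e^{(\beta-1)K}g^{\beta-1}.$$

Take logarithms, use the bounds on $M$, $p_M$ and $g$, and put $\kappa=(\beta-1)K+\beta n\log(6n+6)$. We obtain $(\beta-1)\phi(y)-(k-1)y\le\beta\ell_k+\kappa$, or equivalently

$$(\beta-1)\big(\phi(y)+\kappa-x_ky\big)\le\beta(\ell_k+\kappa)\qquad(k\in[n],\ y\ge0).\tag{6}$$

**Step 3: comparison with the profile.** Let $c=\min_{0\le j\le n}(\ell_j+\kappa)/u(j)$, and let $k$ be the smallest minimizer. We claim that $k=0$.

Suppose $k\ge1$. Let $-y_0\le0$ be the right derivative of $cu$ at $x_k$. By convexity, for every $j$,

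$$\ell_j+\kappa+(j-x_k)y_0\ge cu(j)+(j-x_k)y_0\ge cu(x_k).$$

The first inequality is strict for $j<k$. For $j\ge k$, we have $j-x_k>0$. So for $y$ slightly larger than $y_0$, all the left sides exceed $cu(x_k)$, that is,

$$\phi(y)+\kappa-x_ky>cu(x_k).$$

By (6), $\beta cu(k)>(\beta-1)cu(x_k)$, which contradicts (3).

Hence $\ell_0+\kappa\le(\ell_n+\kappa)/u(n)$. Substituting the value of $\kappa$ proves the lemma. ∎

### B. Proof of Theorem 2(a)

We may assume $\mathcal L^\epsilon(A)\ge\log2$. Put $\gamma=e^{\mathcal L^\epsilon(A)}-1\ge1$.

Suppose a distribution $\pi$ satisfied $e_s:=\max_F\big(A_s(F)-\gamma\pi(F)\big)\le\epsilon$ for all $s$. Then

$$A'_s=\min\{A_s,\gamma\pi\}+e_s\pi$$

would be within $\epsilon$ of $A_s$ and would have leakage at most $\log(\gamma+\epsilon)<\mathcal L^\epsilon(A)$. So no such $\pi$ exists.

By the minimax theorem, there is a random pair $(s,F)$ with $\mathbf E[A_s(F)]-\gamma\mathbf P(w\in F)\ge\epsilon$ for every $w$. In particular,

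$$\mathbf E[A_s(F)]\ge\epsilon,\qquad\mathbf P(w\in F)\le1/\gamma\quad\text{for every }w.\tag{7}$$

Let $\mu$ be the empirical distribution of $s$. Since $\mu^n(s)\ge n^{-n}$, the pair $(\mu,F)$ is an $(\epsilon n^{-n},1/\gamma)$-test family. Apply Lemma 3, together with $\mathcal L^\epsilon(A)\le\log\gamma+\log2$ and $n\log n+\log2\le\beta n\log(6n+6)$. ∎

## Appendix D. The Voting Rule and Proof of Theorem 2(b)

Let $\pi$ be a distribution on outputs. Associate with each candidate $v$ a probability density $\varphi_v\le e^{R'}$ with respect to $\pi$. The rule receives $m$ i.i.d. votes, each a candidate or an abstention. Let $k_v$ be the number of votes for $v$.

Choose $\delta\in(0,1]$ and weights $0<b_0\le\dots\le b_m\le1$ with $b_0\le e^{-R'}$. Define $b_x$ for real $x\in[0,m]$ by linear interpolation of $\log b_k$. The rule outputs $W$ with $\pi$-density proportional to

$$H=\delta+\sum_v\frac{k_v}m\,b_{k_v}\varphi_v.$$

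**Lemma 7.** *Let $\lambda\ge0$. Suppose that for each $k\in[m]$, some $x\in[0,m]$ satisfies*

$$(\beta-1)x\le k-1,\qquad b_k^\beta\le e^\lambda b_x^{\beta-1}.\tag{8}$$

*Then, for every law of the votes, the order-$\beta$ information between the votes and $W$ is at most*

$$\frac{\lambda+m\log2+2\beta\log(2m/\delta)}{\beta-1}.$$

*Proof.* Fix an output, and let $t_v$ be the probability of a vote for $v$. Terms with $t_v\varphi_v=0$ can be ignored.

The first $j$ votes all equal $v$ with probability $t_v^j$, so $\mathbf EH\ge t_v^jb_j\varphi_v/m$ for $j\ge1$. Also $\mathbf EH\ge\delta\ge\delta b_0\varphi_v$. Taking geometric means,

$$\mathbf EH\ge\frac\delta m\,t_v^xb_x\varphi_v\qquad(0\le x\le m).$$

The coefficients $k_v/m$ sum to at most one, so convexity gives

$$\mathbf EH^\beta\le2^{\beta-1}\Big(\delta^\beta+\sum_v\sum_{k=1}^m\binom mk t_v^kb_k^\beta\varphi_v^\beta\Big).$$

Divide each term by the appropriate lower bound on $(\mathbf EH)^{\beta-1}$. By (8),

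$$\frac{\mathbf EH^\beta}{(\mathbf EH)^{\beta-1}}\le2^{\beta-1}\Big(1+(m/\delta)^{\beta-1}2^me^\lambda\sum_vt_v\varphi_v\Big).$$

The last sum has $\pi$-integral at most one. The normalizing constant of $H$ lies in $[\delta,2]$, so normalization costs at most a factor $\delta^{-\beta}2^{\beta-1}$. The resulting integral is at most $e^\lambda2^m(2m/\delta)^{2\beta}$. ∎

**Choice of weights.** For every $k^*\in[m]$, we can satisfy (8) with

$$b_0=e^{-R'},\qquad b_k=1\ \ (k\ge k^*),\qquad\frac\lambda{\beta-1}=\frac{R'}{\Gamma_{k^*,\beta}}.\tag{9}$$

- If $\beta>2-1/k^*$, take $b_k=\exp\big(-\lambda(u(k)/u(k^*)-1)\big)$ for $k\le k^*$. By (3), condition (8) holds with $x=x_{\min\{k,k^*\}}$.
- If $\beta\le2-1/k^*$, take $b_k=e^{-R'}$ for $k<k^*$. Use $x=0$ for $k<k^*$, and $x=k^*$ otherwise.

**Proof of Theorem 2(b).** Let the examples themselves be the votes. Take $\pi$ uniform on $[N]$, $\varphi_v=N\mathbf 1_{\{v\}}$, $R'=\log N$, $m=k^*=n$ and $\delta=(1-\epsilon)/2$. Lemma 7 and (9) give the bound on $K_\beta$.

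On input $(v,\dots,v)$, the rule outputs $v$ with probability at least $1-\delta$. Any $\epsilon$-perturbation does so with probability at least $(1-\epsilon)/2$. Summing over $v$ gives $\mathcal L^\epsilon\ge\log N+\log((1-\epsilon)/2)$. ∎

**Smoothing is necessary.** For $\beta>2-1/n$, use $b_k=N^{-u(k)}$ instead. Then (8) holds with $\lambda=0$, so $K_\beta$ is bounded in $N$. The constant inputs give $\mathcal L\ge(1-u(n))\log N-\log2$.

## Appendix E. Proof of Theorem 4

Let $\alpha>n$, and assume $\mathcal L^\epsilon(A)\ge\log2$. Draw $M=\lceil\gamma/2\rceil$ independent copies $(s_i,F_i)$ of the pair in (7).

Under the empirical distribution of all $nM$ examples, each $s_i$ has probability at least $(nM)^{-n}$. Therefore

$$e^{(\alpha-1)I_\alpha(A)/\alpha}\ge(nM)^{-n/\alpha}\sum_w\max_iA_{s_i}(w).$$

Count only those $w$ that lie in exactly one $F_i$. By independence, the last sum has expectation at least $M\epsilon(1-1/\gamma)^{M-1}\ge M\epsilon/2$. Hence

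$$\log M\le\frac{\alpha-1}{\alpha-n}I_\alpha(A)+O_{n,\alpha,\epsilon}(1).$$

Finally, $\mathcal L^\epsilon(A)\le\log M+\log4$.

For optimality, let $A$ output $v\in[N]$ if all examples equal $v$, and a separate symbol otherwise. Then $\mathcal L^\epsilon(A)\ge\log N+\log(1-\epsilon)$. For every $\alpha>1$,

$$e^{(\alpha-1)I_\alpha(A)/\alpha}\le1+\sup_\mu\sum_v\mu(v)^{n/\alpha}\le1+N^{\max\{0,\,1-n/\alpha\}}.$$

Letting $N\to\infty$ proves both remaining claims. ∎

## Appendix F. Proof of Theorem 5

When $\zeta\le\eta$, the thresholds on $K_\beta$ and $\mathcal L$ are at most $\log(\eta/\zeta)\le n$. They are also at least $2n\eta^2-O_{\eta,\beta}(1)$.

### A. Lower Bounds

Put $F_\mu=\{w:L_\mu(w)\le1/4\}$. Accuracy gives $A\mu(F_\mu)\ge3/4$ for realizable $\mu$.

**Maximal leakage.** The distribution $\pi(w)=e^{-\mathcal L(A)}\max_sA_s(w)$ satisfies $\pi(F_\mu)\ge\frac34e^{-n}$. Thus $R\le n+1$.

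**Order $\beta>2$.** Fix $x\in\mathcal X$. Let $\nu_b$ be the point mass at $(x,b)$, and let $\pi=(A\nu_0+A\nu_1)/2$. If $h$ realizes $\mu$, apply Proposition 1 to $\mu$ and $\nu_{h(x)}$. This gives $\pi(F_\mu)\ge\exp(-O_\beta(n^{1+\vartheta}))$, so $R=O_\beta(n^{1+\vartheta})$. Note that $1/(1+\vartheta)=\log(\beta-1)/\log\beta$.

**Order $\beta=2$.** There are finitely many distinct sets $F_\mu$. The minimax theorem, applied to the definition of $R$, gives a $(3/4,e^{-R})$-test family. Lemma 3 yields $R=O(2^nn\log(n+1))$.

The lower bound for $\beta<2$ is trivial.

### B. Upper Bounds

We construct a vote that often equals one fixed accurate hypothesis, and then encode each vote by a bounded density.

We use the $\epsilon$-net theorem [19] in the following form. There is $k_0=k_0(d)\ge1$ such that, for any set system of VC dimension at most $d$ and any distribution, some $k_0$ points meet every set of probability greater than $1/12$. The VC dimension of $\mathcal C$ is at most $d$ [7].

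Call $v\in\{0,1\}^{\mathcal X}$ *locally realizable* if, on any $k_0$ points, it agrees with some member of $\mathcal C$.

**Lemma 8.** *For $\xi\in(0,1)$, there are $\tau=\tau(d,\xi)>0$ and a randomized learner $G$ using at most $2^d$ examples with the following property. For every realizable $\mu$, some locally realizable $v^*$ with $L_\mu(v^*)\le\xi$ is output with probability at least $\tau$.*

*Proof.* Fix a deterministic online learner that makes at most $d$ mistakes on every realizable sequence [7]. On other sequences, define its hypotheses arbitrarily.

Let $G_0$ be the empty sequence. To generate $G_{j+1}$, take two independent copies of $G_j$, and let $v,v'$ be the online learner's hypotheses after them. Append to the first copy an example chosen by one of three equally likely rules:

1. Take a fresh example.
2. Take $(x,1-v(x))$, with $x$ uniform in a fixed list of $k_0$ points witnessing that $v$ is not locally realizable.
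3. Take $(x,1-v(x))$, with $x$ the first point at which $v$ and $v'$ differ.

If the chosen rule does not apply, append any example. Generating $G_j$ uses at most $2^j-1$ fresh examples.

Let $h$ realize $\mu$. Call a sequence *valid* if it is labelled by $h$ and the online learner errs on each of its examples. Let $p_j$ be the probability that $G_j$ is valid, so that $p_0=1$ and $p_{d+1}=0$.

Put $c=\min\{\xi,1/k_0\}/108$. Let $j\le d$ be the first index with $p_{j+1}<cp_j^2$. Then $p_j\ge c^{2^d}$.

Valid sequences with $L_\mu(v)>\xi$ have mass less than $p_j/3$, since otherwise rule 1 gives $p_{j+1}\ge\xi p_j/9$. Those with $v$ not locally realizable also have mass less than $p_j/3$, since otherwise rule 2 gives $p_{j+1}\ge p_j/(9k_0)$. The remaining valid sequences have mass at least $p_j/3$.

Suppose that among them, every single hypothesis has mass less than $p_j/6$. Then both copies are valid and $v\ne v'$ with probability at least $p_j^2/18$. By symmetry, on half of this event $v$ is the one that errs at the first disagreement. Rule 3 gives $p_{j+1}\ge p_j^2/108$, a contradiction.

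So one of these hypotheses has mass at least $p_j/6$. Let $G$ output the hypothesis after $G_i$ for a uniform $i\in\{0,\dots,d\}$, and take $\tau=c^{2^d}/(6(d+1))$. ∎

**Lemma 9.** *For $\xi\in(0,1)$, there are a distribution $\pi$ and $R'=O_\xi(R)$ with the following property. Each locally realizable $v$ has a distribution $\pi_v\le e^{R'}\pi$ such that $\pi_v\{w:w(x)\ne v(x)\}\le\xi$ for every $x$.*

*Proof.* Let $\pi_0$ attain $R$, and let $\nu$ be any distribution on $\mathcal X$. The sets $\{h\ne v\}$, for $h\in\mathcal C$, have VC dimension at most $d$. Choose $k_0$ points as in the $\epsilon$-net theorem, and choose $h\in\mathcal C$ agreeing with $v$ on them. Then $\nu(h\ne v)\le1/12$.

Condition $\pi_0$ on $\nu(w\ne h)\le1/4$. This gives a distribution bounded by $e^R\pi_0$ whose expected disagreement with $v$ under $\nu$ is at most $1/3$. By the minimax theorem, a single distribution bounded by $e^R\pi_0$ has disagreement probability at most $1/3$ at every $x$.

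Fix an odd $r\ge18\log(1/\xi)$. Let $\pi_v$ be the law of the pointwise majority of $r$ independent draws from this distribution, and define $\pi$ from $\pi_0$ in the same way. Then $\pi_v\le e^{rR}\pi$. Hoeffding's inequality bounds the disagreement probability by $e^{-r/18}\le\xi$. ∎

**The learner.** Set $\xi=\eta^2/8$ and $\delta=\tau\eta/32$. To form one vote, run $G$ and test its output on $O(\xi^{-2}\log(1/\delta))$ fresh examples. Abstain if the output is not locally realizable or its test error exceeds $3\xi/2$.

For realizable $\mu$, Hoeffding's inequality shows that a vote equals $v^*$ with probability at least $\tau/2$. It also shows that a vote is *bad*, meaning a hypothesis with risk above $2\xi$, with probability at most $\delta$.

Form $m$ independent votes. Apply the rule of Appendix D with $\varphi_v=\mathrm d\pi_v/\mathrm d\pi$ and the weights (9), where $k^*=\lceil\tau m/4\rceil$.

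**Accuracy.** The output law is a mixture of $\pi$ and the $\pi_v$. There are three ways to fail.

- For $m\ge m_0(d,\eta)$, we have $k_{v^*}\ge k^*$ except with probability $\eta/4$.
- When $k_{v^*}\ge k^*$, the normalizing constant is at least $\tau/4$. The expected unnormalized weight of $\pi$ and the bad votes is at most $2\delta$. So one of them is selected with probability at most $8\delta/\tau=\eta/4$.
- If any other component is selected, $W$ has expected risk at most $3\xi$. Its risk then exceeds $\eta$ with probability at most $3\xi/\eta<\eta/2$.

The learner is therefore $\eta$-accurate.

**Information.** The votes are i.i.d. under every source. By the DPI and Lemma 7,

$$K_\beta(A)\le\frac{R'}{\Gamma_{\lceil\tau m/4\rceil,\beta}}+O_{d,\eta,\beta}(m).$$

By Table I and (5), the right side is $O(m)$ for a choice of $m$ of the following order:

- $\bar R^{1/(1+\vartheta)}$ when $\beta>2$;
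- $\log\bar R$ when $\beta=2$;
- $1$ when $\beta<2$.

The learner uses $O(m)$ examples. Take $n$ to be a sufficiently large multiple of $m$ and ignore the extra examples. Then (4) holds.

For maximal leakage, take $m=m_0$. The output density is at most $2e^{R'}/\delta$, so $\mathcal L(A)=O(\bar R)$, and $n=O(\bar R)$ suffices. ∎

## Appendix G. Proof of Corollary 6

Predicting $1$ on the affine hull of the positive examples seen so far makes at most three mistakes, so $d\le3$. Also $R\le\log|\mathcal C|=O(\log q)$. Theorem 5 gives the upper bounds.

For the lower bounds, we may assume $q\ge40n$, since otherwise they are immediate. For a line $\ell$ in a plane $H$, define:

- $\mu_{\ell,H}$, the equal mixture of a uniform point of $\ell$ labelled $1$ and a uniform point outside $H$ labelled $0$;
- $\mu_\ell$, the same mixture with the negative point uniform outside $\ell$;
- $F_{\ell,H}$, the set of $w$ that equal $1$ on at least $3/4$ of $\ell$ and on at most $1/4$ of $H\setminus\ell$.

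The source $\mu_{\ell,H}$ is realized by $H$, and $\mathrm{TV}(\mu_\ell,\mu_{\ell,H})\le1/(2q)$. So the corresponding sample laws are within $1/80$ of each other.

**The learner hits these sets.** Accuracy implies that $W\sim A\mu_\ell$ has $L_{\mu_\ell}(W)\le3/80$ with probability at least $77/80$. Such a $W$ equals $1$ on at least $37/40$ of $\ell$ and on at most $3/40$ of its complement.

The planes through $\ell$ partition that complement into equal parts. By Markov's inequality, $W\in F_{\ell,H}$ for at least $7/10$ of these planes. Averaging over all pairs $\ell\subset H$, some plane $H$ satisfies

$$\mathbf E_{\ell\subset H}\big[A\mu_{\ell,H}(F_{\ell,H})\big]\ge\frac{77}{80}\cdot\frac7{10}-\frac1{80}\ge\frac12.$$

**No fixed output does.** Fix this $H$ and any $w$. If $w\in F_{\ell,H}$, the average of $w$ on $\ell$ exceeds its average on $H$ by at least $(1-1/q)/2\ge1/4$.

Two distinct random points of a random line in $H$ form a uniform pair of distinct points of $H$. The average of $w$ on a random line therefore has variance at most $1/(4q)$. Chebyshev's inequality gives $\mathbf P_\ell(w\in F_{\ell,H})\le4/q$.

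We have obtained a $(1/2,4/q)$-test family, and every mixture of its sources is realized by $H$.

**Conclusion.** For $\beta=2$, Lemma 3 gives $\log(q/4)=O(2^nn\log(n+1))$.

For $\beta>2$, at least a third of the lines satisfy $A\mu_{\ell,H}(F_{\ell,H})\ge1/4$. Fix one source $\nu$ of the family and apply Proposition 1 to each of these lines. This gives

$$\frac4q\ge\mathbf E_\ell[A\nu(F_{\ell,H})]\ge\frac13\exp\big(-O_\beta(n^{1+\vartheta})\big).$$

For maximal leakage, the uniform mixture of the family has leakage at most $n$. Hence one distribution $\pi$ satisfies $A\mu_{\ell,H}\le e^n\pi$ for all $\ell$, and so $1/2\le4e^n/q$.

These are the three lower bounds. ∎
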